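\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[shortlabels]{enumitem}

\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{lem}{\bf Lemma}[section]
\newtheorem{cor}{\bf Corollary}[section]
\newtheorem{rem}{\bf Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pb}{\overline{P}}
\newcommand{\Jt}{J^{\mathrm{team}}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Unstable Gauss--Markov Signaling with Feedback and Mismatched Dynamics: A Scalar Data-Rate Theorem and Generic Robustness in Higher Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An encoder sends an unstable Gauss--Markov source over a Gaussian channel with noiseless feedback and an average power constraint. The decoder reports its conditional mean under a Gauss--Markov model whose dynamics may be wrong. The encoder knows both models and commits to its policy. Squared error and power are evaluated under the encoder's model. For a scalar source with true coefficient $a_e$, $|a_e|>1$, and assumed coefficient $a_d$, we prove that a finite average error is achievable if and only if the capacity exceeds $\ln|a_e|$ and $a_ea_d\notin[0,1]$. When these conditions hold and $a_d\ne a_e$, the Stackelberg value equals the team value obtained with a correctly informed decoder. When the capacity condition holds but $a_ea_d\in[0,1]$, the optimal total error over $N$ stages grows as $\kappa N^2$, with an explicit $\kappa$ that does not depend on the power. If $|a_d|\le1$, every affine policy has error at least of order $a_e^{2t}$ infinitely often. In dimension $n\ge2$, with $n$ parallel channels, the Stackelberg and team values coincide for every assumed dynamics matrix outside a proper algebraic set, at every power other than the team stability threshold.
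\end{abstract}

\section{Introduction}

A scalar linear process that grows by a factor $|a|>1$ per step can be tracked over a Gaussian feedback channel exactly when the capacity exceeds $\ln|a|$. This data-rate theorem assumes that the estimator knows $a$. For an unstable process the assumption is a severe one. A filter built on a wrong coefficient makes a prediction error proportional to the state, and the state grows exponentially.

Kaz{\i}kl{\i}, Sar{\i}ta\c{s}, Gezici and Y\"uksel \cite{KSGY} studied an encoder that knows the decoder's model to be wrong and designs its policy accordingly. The decoder remains Bayesian within its own model, so the design problem is a Stackelberg game. For a single stage, they proved that the encoder's cost is continuous at identical Gaussian priors, and they gave numerical examples in which a quantizer beats all affine policies. For the Stackelberg game with several stages, they observed that the search over affine policies is finite dimensional. Their work leaves open how much of a model error a committed encoder can repair.

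We study this question for errors in the dynamics of an unstable source. For scalar sources there is a sharp dichotomy. Either the encoder repairs the error completely, or no finite power keeps the average error bounded. The product of the true and the assumed coefficient decides which case occurs.

\subsection{Preliminaries}

The source $M_0,M_1,\dots$ takes values in $\mathbb R^n$. Player $i\in\{e,d\}$, the encoder or the decoder, believes that
\[
M_0\sim\mathcal N(\mu_i,\Gamma_i),\qquad M_t=A_iM_{t-1}+V^i_t,\qquad V^i_t\sim\mathcal N(0,\Sigma_i),
\]
with $M_0,V^i_1,V^i_2,\dots$ independent and all covariances positive definite. We regard the encoder's model as the true one and write $V_t=V^e_t$. For $t\ge1$ the decoder receives
\[
Y_t=X_t+W_t,
\]
where the $W_t\sim\mathcal N(0,I_n)$ are independent of each other and of the source. A \emph{policy} is a sequence of stochastic kernels that draw $X_t$ given $(M_0^t,X^{t-1},Y^{t-1})$. This is the feedback information structure of \cite{SYG}, with randomization allowed. A policy induces two laws $\PP_e$ and $\PP_d$, which are equivalent over every finite horizon.

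The encoder announces its policy, and the decoder's best response under squared error is
\[
U_t=\E_d[M_t\mid Y^t].
\]
Put $D_t=\E_e|M_t-U_t|^2$ and $J_N=\sum_{t=1}^ND_t$. As in \cite{KSGY}, power is measured under the encoder's model. A policy is \emph{admissible} if
\[
\limsup_{N\to\infty}\frac1N\sum_{t=1}^N\E_e|X_t|^2\le\Pb .
\]
The \emph{Stackelberg value} $J^*(\Pb)$ is the infimum of $\limsup_NJ_N/N$ over admissible policies. The \emph{team value} $\Jt(\Pb)$ is defined in the same way with $\E_e[M_t\mid Y^t]$ in place of $U_t$. Clearly $J^*\ge\Jt$.

For $n=1$ we write $a_i$ and $\sigma_i^2$ for $A_i$ and $\Sigma_i$, and set
\[
\theta=a_ea_d .
\]
In this case the capacity is $\frac12\ln(1+\Pb)$. For $|a_e|>1$ the team value is
\begin{equation}\label{eq:team}
\Jt(\Pb)=\frac{\sigma_e^2}{1+\Pb-a_e^2}\quad\text{if }1+\Pb>a_e^2,
\qquad \Jt(\Pb)=\infty\quad\text{otherwise.}
\end{equation}
This is classical \cite{BB,TSM}, and we recall the argument in Section~\ref{app:scalar}.

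\subsection{Literature Review}

Data-rate theorems under a common model are known for digital channels \cite{NE}, Gaussian channels \cite{TSM,BMF} and general noisy channels \cite{SM}. Linear codes for vector sources over Gaussian feedback channels are studied in \cite{HSKH}. Rate requirements for uncertain plants appear in \cite{MDE,KPRR}. In those works the two terminals are designed together to withstand the uncertainty. Here the decoder cannot be redesigned, and it is certain of a false model.

That model errors can make a Kalman filter diverge has long been known \cite{Fitz}. For recent stability results on misspecified nonlinear filters, see \cite{GACM}. These analyses take the observation mechanism as given, whereas we optimize over it.

On the game-theoretic side, Ba\c{s}ar \cite{Basar} found that subjective Gaussian models can lead to nonlinear Stackelberg policies. Alonso and C\^amara \cite{AC} analyzed one-shot Bayesian persuasion \cite{KG} with heterogeneous priors, where a sender can exploit states to which the two players assign different probabilities. The Gauss--Markov game of \cite{SYG} has a common model and a biased encoder, and its scalar Stackelberg solution is linear. The mismatch in \cite{MVL} also lies in the costs. The work closest to ours is \cite{KSGY}. We know of no earlier characterization of when an encoder can make a Bayesian decoder with wrong dynamics track an unstable source.

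Our constructions borrow two devices. One is the use of very large but very rare channel inputs, familiar from feedback communication \cite{GN}. The other is rejection sampling \cite{vN}.

\subsection{Contributions}

All results concern the model above, with feedback, an average power constraint and an unstable true source.
\begin{enumerate}[(i)]
\item For scalar sources, $J^*$ is finite if and only if $1+\Pb>a_e^2$ and $\theta\notin[0,1]$ (Corollary~\ref{cor:rate}). If moreover $a_d\ne a_e$, then $J^*=\Jt$ (Theorem~\ref{thm:scalar}(i)).
\item For scalar sources with $1+\Pb>a_e^2$ and $\theta\in[0,1]$, we find the optimal growth of the total error, including its constant (Theorem~\ref{thm:scalar}(ii)). The converse covers all admissible policies, including nonlinear and randomized ones.
\item For scalar sources with $|a_d|\le1$, every admissible affine policy has exponentially large error infinitely often (Theorem~\ref{thm:affine}).
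\item For $n\ge2$, we have $J^*=\Jt$ for all $A_d$ outside a proper algebraic set, at every power other than the team stability threshold (Theorem~\ref{thm:free}).
\end{enumerate}

\section{The Stackelberg Value for Scalar Sources}

Replacing $M_t$ by $(-1)^tM_t$ changes the signs of $a_e$ and $a_d$ and leaves the game otherwise unchanged. In the scalar proofs we therefore assume $a:=a_e>1$, and we write $\sigma=\sigma_e$. Throughout, $C$ and $c$ are positive constants that do not depend on time and may change from line to line.

\subsection{A Data-Rate Theorem and the Exact Rate of Divergence}

\begin{thm}\label{thm:scalar}
Let $n=1$, $|a_e|>1$, $a_d\ne a_e$ and $1+\Pb>a_e^2$.
\begin{enumerate}[(i)]
\item If $\theta\notin[0,1]$, then $J^*(\Pb)=\sigma_e^2/(1+\Pb-a_e^2)$.
\item If $\theta\in[0,1]$, then every admissible policy satisfies
\begin{equation}\label{eq:kappa}
\liminf_{N\to\infty}\frac{J_N}{N^2}\ \ge\ \kappa:=\sigma_e^2\Big(\frac{|a_e|-1}{|a_e|-\theta}\Big)^2\ln|a_e| .
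\end{equation}
Some deterministic admissible policy has $D_t\le(2\kappa+o(1))t$, and hence $J_N/N^2\to\kappa$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:rate}
Let $n=1$ and $|a_e|>1$, with $a_d$ arbitrary. Then $J^*(\Pb)<\infty$ if and only if
\[
\tfrac12\ln(1+\Pb)>\ln|a_e|\qquad\text{and}\qquad a_ea_d\notin[0,1].
\]
\end{cor}

\begin{rem}
The interval $[0,1]$ has the following informal explanation. Near the true state, the decoder's predictive log-density has a slope $-\xi_t$ of order $a^t$. A path displaced by $z$ at time $t$ loses $\xi_tz$ in log-likelihood at that time, and it gains $\theta\xi_tz$ if it returns at time $t+1$.

If $\theta>1$, such a detour can be too unlikely to affect the estimate at time $t$ and yet dominate the posterior at time $t+1$. If $\theta<0$, a detour in the opposite direction gains at both times, and the encoder can discard the first gain by randomizing. Long detours almost never occur under the true model. The encoder can thus prescribe its behavior on them so as to shape the decoder's estimate, at almost no cost. If $\theta\in[0,1]$, the return recovers at most what was lost.
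\end{rem}

\begin{IEEEproof}
Part (i) and the corollary are proved in Section~\ref{app:scalar}, and the policy in (ii) is constructed in Section~\ref{app:linear}. Here we prove \eqref{eq:kappa} by bounding the decoder's likelihood of the outputs from above and from below.

Fix an admissible policy. Let $p$ and $q$ denote densities under $\PP_e$ and $\PP_d$, and let $\varphi\le1$ be the standard normal density. The symbol $O_P$ refers to $\PP_e$ as $T\to\infty$. Under $\PP_e$, the limit $H=\lim a^{-t}M_t$ is a nondegenerate Gaussian variable, and $M_t-a^tH$ is bounded in $L^2$. Define
\[
s_t=\frac{(a-a_d)a^{t-1}H}{\sigma_d^2},\qquad
\Xi=\sum_{t=1}^T\frac{\sigma_d^2s_t^2}{2},\qquad
\Lambda(x)=s_Tx_T+(1-\theta)\sum_{t=1}^{T-1}s_tx_t .
\]
Note that $a_d\le1/a<a$ and $a_ds_{t+1}=\theta s_t$.

\emph{Upper bound.} Let $\Phi_t(s)=\ln\big(q(Y^t)\,\E_d[e^{sM_t}\mid Y^t]\big)$ and $\Phi_0(s)=\ln\E_de^{sM_0}$. Bayes' formula and $\varphi\le1$ give
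\[
\Phi_{t+1}(s)\le\Phi_t(a_ds)+\sigma_d^2s^2/2 .
\]
Jensen's inequality gives $\Phi_t(0)\le\Phi_t(s)-sU_t$. Since $\Phi_t$ is convex and $\theta\in[0,1]$,
\[
\Phi_t(\theta s)\le\theta\Phi_t(s)+(1-\theta)\Phi_t(0)\le\Phi_t(s)-(1-\theta)sU_t .
\]
These inequalities hold for all $s$ simultaneously, so we may evaluate them at the random points $s_t$. Chaining them yields
\begin{equation}\label{eq:upper}
\ln q(Y^T)=\Phi_T(0)\le\Xi-\Lambda(U)+\Phi_0(a_ds_1).
\end{equation}

\emph{Lower bound.} Let $\mathcal F$ be generated by $(M_0^{T-1},X^{T-1},Y^{T-1})$. The likelihood ratio $d\PP_d/d\PP_e$ for $(\mathcal F,Y_T)$ is
\[
\frac{q(M_0^{T-1})\,q(Y_T\mid\mathcal F)}{p(M_0^{T-1})\,p(Y_T\mid\mathcal F)} .
\]
Its conditional $\PP_e$-mean given $Y^T$ is $q(Y^T)/p(Y^T)$. By Markov's inequality it exceeds this mean by at most a factor $O_P(1)$. Its denominator is at most $C^T$. Moreover $\E_e[\prod_t\varphi(Y_t)/p(Y^T)]=1$ and $\sum_{t\le T}\E_eY_t^2=O(T)$, so $\ln p(Y^T)\ge-O_P(T)$. With $\rho_t=M_t-a_dM_{t-1}$, we obtain
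\begin{equation}\label{eq:low1}
\ln q(Y^T)\ge-\sum_{t=1}^{T-1}\frac{\rho_t^2}{2\sigma_d^2}+\ln q(Y_T\mid\mathcal F)-O_P(T).
\end{equation}

Fix $\varepsilon\in(0,1)$ and put $b=(1-\varepsilon)\sigma\sqrt{2T\ln a}$. Let $I$ be the unit interval centered at $aM_{T-1}-b\operatorname{sgn}M_{T-1}$. For large $T$, the conditional $\PP_e$-density of $M_T$ given $\mathcal F$ is at least $a^{-(1-\varepsilon)T}$ on $I$. Let $\gamma(dx\mid m)$ be the encoder's kernel at time $T$, with the past fixed. Since $\E_eX_T^2=O(T)$,
\[
\int_I\!\int x^2\,\gamma(dx\mid m)\,dm\le a^{(1-\varepsilon)T}\,\E_e[X_T^2\mid\mathcal F]=O_P(a^T).
\]
Restrict the integral defining $q(Y_T\mid\mathcal F)$ to $m\in I$, and apply Jensen's inequality with respect to $\gamma(dx\mid m)\,dm$. This gives
\begin{equation}\label{eq:low2}
\ln q(Y_T\mid\mathcal F)\ge-\frac{\tilde\rho^{\,2}}{2\sigma_d^2}-O_P(a^T),\qquad
\tilde\rho=\rho_T-V_T-b\operatorname{sgn}M_{T-1}.
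\end{equation}
Apply the identity
\[
-\frac{\rho^2}{2\sigma_d^2}=\frac{\sigma_d^2s^2}{2}-s\rho-\frac{(\rho-\sigma_d^2s)^2}{2\sigma_d^2}
\]
to $(\rho_t,s_t)$ for $t<T$ and to $(\tilde\rho,s_T)$. The last terms add up to $O_P(T)$, because $\rho_t-\sigma_d^2s_t$ is bounded in $L^2$. Also $\sum_{t\le T}s_t\rho_t=\Lambda(M)-a_ds_1M_0$ and $s_TV_T=O_P(a^T)$. Finally, $M_{T-1}$ and $s_T$ have the same sign with probability tending to one. Thus \eqref{eq:low1} and \eqref{eq:low2} give
\begin{equation}\label{eq:lower}
\ln q(Y^T)\ge\Xi-\Lambda(M)+|s_T|b-O_P(a^T).
\end{equation}

\emph{Comparison.} By \eqref{eq:upper} and \eqref{eq:lower}, $\Lambda(M-U)\ge|s_T|b-O_P(a^T)$. Since $H\ne0$ almost surely, division by $|s_T|$ yields
\[
|M_T-U_T|+(1-\theta)\sum_{j=1}^{T-1}a^{-j}|M_{T-j}-U_{T-j}|\ge b-O_P(1).
\]
The left side is nonnegative, so its mean is at least $(1-o(1))b$. Hence
\[
\sqrt{D_T}+(1-\theta)\sum_{j=1}^{T-1}a^{-j}\sqrt{D_{T-j}}\ge(1-\varepsilon-o(1))\,\sigma\sqrt{2T\ln a}.
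\]
The left side is the convolution of $(\sqrt{D_t})$ with a sequence of $\ell^1$ norm
\begin{equation}\label{eq:omega}
\omega=1+\frac{1-\theta}{a-1}=\frac{a-\theta}{a-1}.
\end{equation}
Square and sum over $T\le N$. Young's inequality gives $\omega^2J_N\ge(1-\varepsilon-o(1))^2\sigma^2N^2\ln a$. Letting $\varepsilon\downarrow0$ proves \eqref{eq:kappa}.
\end{IEEEproof}

\begin{rem}
Neither the value in (i) nor the constant in (ii) depends on the initial priors or on $\sigma_d^2$. In (ii), power above the threshold $a_e^2-1$ does not improve the leading term.
\end{rem}

\subsection{Affine Policies Diverge Exponentially when $|a_d|\le1$}

A policy is \emph{affine} if $X_t=\sum_{s\le t}h_{t,s}M_s+l_t(Y^{t-1})$, with deterministic coefficients $h_{t,s}$ and affine functions $l_t$. Arbitrary memory and time variation are allowed. Such policies attain the team value \eqref{eq:team}.

\begin{thm}\label{thm:affine}
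Let $n=1$ and $|a_d|\le1<|a_e|$. For every finite $\Pb$, every admissible affine policy satisfies $\limsup_tD_t/a_e^{2t}>0$.
\end{thm}
\begin{IEEEproof}
See Section~\ref{app:affine}.
\end{IEEEproof}

The order $a_e^{2t}$ is that of a silent encoder. For the same models and $1+\Pb>a_e^2$, Theorem~\ref{thm:scalar} gives nonlinear policies with finite average error or linearly growing error. The advantage of nonlinear encoding, observed numerically in \cite{KSGY}, is therefore unbounded in the dynamic game.

\section{The Stackelberg Value for Multi-Dimensional Sources}

For vector sources, optimal team policies need not be linear \cite{SYG}. The next theorem does not require knowing them. Its proof converts any team policy into one with nearly the same power and cost against the mismatched decoder.

Let $\mathcal E\subseteq\mathbb R^n$ be the real invariant subspace of $A_e$ belonging to its eigenvalues of largest modulus. Set
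\[
R=\Sigma_d^{-1}(A_e-A_d),\qquad P_{\min}=\inf\{\Pb:\Jt(\Pb)<\infty\}.
\]

\begin{thm}\label{thm:free}
Let $A_e$ have spectral radius greater than one. Suppose that either
\begin{enumerate}[(a)]
\item $n=1$, $a_d\ne a_e$ and $\theta\notin[0,1]$, or
\item $Rz$ and $A_d^{\mathsf T}RA_ez$ are linearly independent for some $z\in\mathcal E$.
\end{enumerate}
Then $J^*(\Pb)=\Jt(\Pb)$ for every $\Pb\ne P_{\min}$. If $n\ge2$ and the other parameters are fixed, (b) holds for all $A_d$ outside a proper algebraic subset of $\mathbb R^{n\times n}$.
\end{thm}
\begin{IEEEproof}
See Section~\ref{app:free}.
\end{IEEEproof}

\begin{rem}
For $\Pb>P_{\min}$, the assumed dynamics for which $J^*=\infty$ fill an interval when $n=1$. They have Lebesgue measure zero when $n\ge2$.
\end{rem}

\section{Numerical Examples}

Take $a_e=2$, $\sigma_e^2=1$ and $\Pb=4$, so that $\Jt=1$. Theorem~\ref{thm:scalar} gives the following values.
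\[
\begin{array}{c|ccccccc}
a_d&-2&-0.01&0&0.25&0.5&0.51&1\\\hline
J^*&1&1&\infty&\infty&\infty&1&1\\
\kappa&-&-&0.173&0.308&0.693&-&-
\end{array}
\]
The distance between $a_d$ and $a_e$ is a poor guide to the damage. A decoder with the wrong sign can be repaired completely. Within $[0,0.5]$, the error grows faster as $a_d$ moves toward the truth. In every column except the first, Theorem~\ref{thm:affine} shows that each admissible affine policy has $D_t\ge c\,4^t$ infinitely often.

\section{Concluding Remarks}

For a scalar unstable source on the Gaussian feedback channel, a wrong model at the decoder adds one condition to the data-rate theorem, namely $a_ea_d\notin[0,1]$. Above the capacity threshold and for $a_d\ne a_e$, we determined the optimal performance on both sides of this condition. In higher dimensions, almost every error in the dynamics can be repaired at no long-run cost when $\Pb>P_{\min}$.

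The constructions use feedback, exact knowledge of the decoder's model and unbounded peak amplitudes. We have not determined what remains achievable without these. The exact scalar value for $a_d=a_e$ and $\sigma_d\ne\sigma_e$ is also left open, as is the behavior on the exceptional set when $n\ge2$.

\section{Appendix}

\subsection{Change of Measure and Common Notation}

A sequence of events $(E_t)$ is \emph{negligible} if $\PP_e(E_t)=O(e^{-kt})$ for every $k$.

\begin{lem}\label{lem:cm}
There is $\beta\ge\ln(1+\|A_e\|)$, depending only on the two models, such that the following hold for every policy.
\begin{enumerate}[(i)]
\item If $(E_t)$ is negligible, then $\E_e[|M_t-U_t|^2\one_{E_t}]\to0$.
\item Let $F_t=\{\max_{s\le t}|Y_s-X_s|>e^{\beta t}\}$. Outside a negligible event,
\begin{equation}\label{eq:cm}
\E_d\big[(1+|M_t|)\one_{F_t}\mid Y^t\big]\le\exp(-e^{\beta t}).
\end{equation}
\end{enumerate}
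\end{lem}

\begin{IEEEproof}
The policy and the channel are common to both laws. Hence $d\PP_e/d\PP_d=e^{L_t}$ up to time $t$, where $L_t$ is the log-likelihood ratio of $M_0^t$. We have $L_t\le C(t+\sum_{s\le t}|M_s|^2)$. So for some $K>1$ and all $t\ge1$,
\[
\E_e\exp(K^{-t}L_t)\le2,\qquad\E_d\exp(K^{-t}|M_t|^2)\le2 .
\]
For every $z>0$ and every event $E$ determined by time $t$, it follows that
\begin{equation}\label{eq:transfer}
\PP_e(E)\le2e^{-z}+e^{K^tz}\,\PP_d(E).
\end{equation}
Jensen's inequality gives $\E_d\exp(K^{-t}|U_t|^2)\le2$, and then \eqref{eq:transfer} gives $\PP_e(|U_t|^2>2K^{2t}z)\le4e^{-z}$. Thus $\E_e|M_t-U_t|^4\le C^t$, and (i) follows from the Cauchy--Schwarz inequality.

Next, $\PP_d(F_t)\le Ct\exp(-e^{2\beta t}/4)$. By the Cauchy--Schwarz and Markov inequalities, \eqref{eq:cm} fails with $\PP_d$-probability at most $\exp(-e^{2\beta t}/9)$ for large $t$. Choose $\beta$ with $e^{2\beta}>K$ and apply \eqref{eq:transfer} with $z=t^2$.
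\end{IEEEproof}

Put $B_t=e^{2\beta t}$. For given outputs, the decoder's posterior is a law on \emph{histories} $(M_0^t,X^t)$. Call a history \emph{loud at $s$} if $|X_s|\ge B_s/2$. If $t$ is large, $2t/3\le s\le t$ and $|Y_s|\le B_s/4$, then every history that is loud at $s$ lies in $F_t$.

Both constructions use a reference $\hat m_t$, which is a function of $Y^t$ with $\hat m_0=\mu_e$. Write
\[
Z_t=M_t-A_e\hat m_{t-1},\qquad\tilde Z_t=M_t-\hat m_t,\qquad\xi_t=R\hat m_{t-1}.
\]
Then $Z_t=A_e\tilde Z_{t-1}+V_t$, and
\[
M_t-A_dM_{t-1}=(A_e-A_d)\hat m_{t-1}+Z_t-A_d\tilde Z_{t-1}.
\]
So under $\PP_d$, given everything up to time $t-1$, the density of $Z_t$ at $z$ is $\nu_tK_t(z-A_d\tilde Z_{t-1})$. Here $\nu_t>0$ depends only on $Y^{t-1}$, and
\begin{equation}\label{eq:K}
K_t(v)=\exp\big(-\langle\xi_t,v\rangle-\tfrac12v^{\mathsf T}\Sigma_d^{-1}v\big).
\end{equation}
The estimates below are asserted for all sufficiently large $t$.

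\subsection{Proof of Theorem~\ref{thm:free}}\label{app:free}

For the last assertion, fix $z\in\mathcal E\setminus\{0\}$. The $2\times2$ minors of $[Rz,\ A_d^{\mathsf T}RA_ez]$ are polynomials in $A_d$. Their cubic parts are the minors of $[\Sigma_d^{-1}A_dz,\ A_d^{\mathsf T}\Sigma_d^{-1}A_dA_ez]$. At $A_d=\Sigma_d^{1/2}O$ with $O$ orthogonal, these columns are $\Sigma_d^{-1/2}Oz$ and $A_ez\ne0$. For $n\ge2$ they are independent for a suitable $O$, so some minor is a nonzero polynomial.

For the main assertion, define the Lipschitz, positively homogeneous function
\[
\Delta(z)=\min_{0\le x\le1}\big|A_d^{\mathsf T}RA_ez-xRz\big| .
\]
Under either hypothesis there is a quadratic form $Q$ on $\mathcal E$, not identically zero, with
\begin{equation}\label{eq:Q}
|z|\,\Delta(z)\ge|Q(z)|,\qquad z\in\mathcal E .
\end{equation}
Under (a), take a small multiple of $z^2$. Under (b), take a small multiple of a minor that does not vanish identically on $\mathcal E$. Both values are infinite for $\Pb<P_{\min}$, so assume $\Pb>P_{\min}$.

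\emph{Step 1: Block codes.} Let $G=\Gamma_e^{-1/2}$. A \emph{block code} of length $T$ is a policy for the source $\zeta_0\sim\mathcal N(0,\Gamma_e)$, $\zeta_j=A_e\zeta_{j-1}+V_j$, of the following form. Its inputs at stages $j<T$ are uniformly bounded. Its last input is $G(\zeta_T-\bar\zeta)$, where $\bar\zeta$ is a bounded function of the earlier outputs. The residual
\[
\zeta_T-\bar\zeta-G^{-1}Y_T=-G^{-1}W_T
\]
has law $\mathcal N(0,\Gamma_e)$ and is independent of later noises. It can therefore serve as the initial state of another block.

If $\Jt(S)<\infty$ and $\varepsilon>0$, some block code has average power at most $S+\varepsilon$ and average minimum mean square error at most $\Jt(S)+\varepsilon$. To see this, run a nearly optimal team policy up to a large time $T-1$ at which its error is at most $\Jt(S)+1$. There are infinitely many such times. Append the last stage with $\bar\zeta=\E_e[\zeta_T\mid Y^{T-1}]$. The power and error of that stage are bounded independently of $T$. Now project $\bar\zeta$ and the estimators onto a large ball, and then replace each input of norm above $k$ at a stage $j<T$ by zero. The latter change affects an event of probability $o(k^{-2})$, so its effect on the power and on the errors of these estimators vanishes as $k\to\infty$.

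Concatenating block codes shows that $\Jt(S)\le x\Jt(S_1)+(1-x)\Jt(S_2)$ whenever $x\in(0,1)$ and $S>xS_1+(1-x)S_2$. Hence the nonincreasing function $\Jt$ is left continuous on $(P_{\min},\infty)$. It remains to fix a block code and reproduce its power and error asymptotically against the mismatched decoder.

\emph{Step 2: The policy.} Write $t=\tau+j$, where $\tau$ is a multiple of $T$ and $1\le j\le T$. Let $\Pi_t$ be the projection onto the centered ball of radius $t$. Feed the block code with the source values $(\tilde Z_\tau,Z_{\tau+1},\dots,Z_t)$ and with the earlier inputs and outputs of the current block. The \emph{regular input} is the input it prescribes plus $B_t(Z_t-\Pi_tZ_t)$. For $j=T$ this equals $f_t(Z_t)$, where
\[
f_t(z)=G(z-\bar\zeta)+B_t(z-\Pi_tz).
\]
The map $f_t$ is continuous and strongly monotone, so it has a $\|G^{-1}\|$-Lipschitz inverse. Taking the inner product of $f_t(z)$ with $z/|z|$ gives
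\begin{equation}\label{eq:finv}
|f_t^{-1}(y)|\le t+(|y|+C)/B_t .
\end{equation}
For every $j$, the regular input is loud when $|Z_t|>t+1$. Set $\hat m_t=A_e\hat m_{t-1}$ for $j<T$, and $\hat m_t=A_e\hat m_{t-1}+f_t^{-1}(Y_t)$ for $j=T$.

Let
\[
\lambda_t=e^{\sqrt t},\qquad r_t=1+|\hat m_{t-1}|,\qquad\Delta_t=\Delta(\hat m_{t-1}),\qquad\eta_t=A_d^{\mathsf T}RA_e\hat m_{t-1}.
\]
Fix a large $t_0$. Stage $t$ is \emph{enabled} if $t\ge t_0$, $r_t\ge\lambda_t^6$ and $\Delta_t\ge r_t/\lambda_t$. At an enabled stage, let $u_t$ be the unit vector pointing toward $\eta_t$ from the nearest point of the segment $[0,\xi_t]$. Put $\chi_t=\max\{\langle\xi_t,u_t\rangle,0\}+\Delta_t/2$. The projection property gives
\begin{equation}\label{eq:sep}
\langle\eta_t,u_t\rangle=\chi_t+\Delta_t/2 .
\end{equation}
The encoder sends the regular input, with two exceptions.

\emph{Detour.} Suppose that stage $t$ is enabled, there was no detour at $t-1$, $|\tilde Z_{t-1}|\le3t$, and $|Z_t-\lambda_t^3u_t|\le1$. Then send $X_t=0$ with probability
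\[
\exp\big(-\lambda_t^3(\chi_t-\langle\xi_t,u_t\rangle)\big).
\]
When this happens we say that there is a detour at $t$, and we denote the event by $\mathcal L_t$. It is determined by the history and the past outputs, since the regular input would have been loud.

\emph{Return.} Let $\psi_t$ be the block code's conditional density of $\zeta_j$ given its first $j-1$ outputs, evaluated at the outputs of the current block. It is bounded by the maximum of the density of $V_j$. Define
\[
h_t(z)=\E_d\big[\one_{\mathcal L_{t-1}}K_t(z-A_d\tilde Z_{t-1})\mid Y^{t-1}\big].
\]
This involves the policy only before time $t$. If $\mathcal L_{t-1}$ has occurred and $|Z_t|\le t+1$, \emph{accept} with probability
\begin{equation}\label{eq:accept}
\one\{|Z_t|\le t\}\,\min\big\{1,\ e^{r_t\lambda_t}\psi_t(Z_t)/h_t(Z_t)\big\},
\end{equation}
where the minimum is one if $h_t(Z_t)=0$. On acceptance, an event denoted by $\mathcal A_t$, draw $X_t$ from the block code's conditional law of its $j$th input given $\zeta_j=Z_t$ and the earlier outputs. This input has norm at most $Ct$. On rejection, send a fixed vector of norm $B_t$.

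\emph{Step 3: Behavior under $\PP_e$.} A detour requires $|V_t|\ge\lambda_t^3-Ct$, so both exceptions are negligible. At the end $\tau$ of a block, a regular input gives $|\tilde Z_\tau|\le C|W_\tau|$. By \eqref{eq:finv}, an exception gives $|\tilde Z_\tau|\le C(\lambda_\tau^3+|W_\tau|)$. Consequently $\E_e|Z_t|^4\le C\lambda_t^{12}$.

Moreover, outside a negligible event, the following hold for $t-T-2\le s\le t$: no exception occurs at $s$, and $|Z_s|$, $|W_s|$ and $|G^{-1}W_s|$ are at most $s/2$. Then $|Y_s|\le Cs$ and $\tilde Z_\tau=-G^{-1}W_\tau$. The current block thus agrees with an exact run of the block code, coupled through the same noises and randomization. Since always $|X_t|\le CB_t(1+|Z_t|)$, the power at time $t$ is that of stage $j$ of the block code, up to $o(1)$.

\emph{Step 4: Stages are enabled with probability $1-o(t^{-2})$.} Let $\varrho>1$ be the spectral radius of $A_e$, and let $S_t$ be the spectral projection of $\varrho^{-t}M_t$ onto $\mathcal E$. Then $S_t$ is the image under $(A_e|_{\mathcal E}/\varrho)^t$ of a Gaussian vector whose mean, covariance and density are bounded uniformly in $t$. This map has determinant $\pm1$ and norm $O(t^{n-1})$. So $S_t$ has a uniformly bounded density on $\mathcal E$, and $|S_t|\le t^n$ outside a negligible event.

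The set $\{z\in\mathcal E:|z|\le t^n,\ |Q(z)|\le\varepsilon\}$ has volume at most $Ct^{n^2}\sqrt\varepsilon$. This follows by integrating first along a direction on which $Q$ is nonzero. Hence $|Q(S_t)|\ge\lambda_t^{-1/2}$ with probability $1-o(t^{-2})$. With \eqref{eq:Q}, this gives
\[
c\lambda_t^{-1/4}\le|S_t|\le t^n,\qquad\Delta(S_t)\ge t^{-n}\lambda_t^{-1/2}.
\]
Outside a negligible event, $\varrho^{-t}\hat m_t-S_t$ is exponentially small, because $|\tilde Z_t|\le t$ and the other modes of $A_e$ grow more slowly. Since $\Delta$ is Lipschitz and homogeneous, stage $t+1$ is then enabled.

\emph{Step 5: The posterior stays near the reference.} Fix outputs such that $r_t\le C^t$ and, for $s\in\{t-2,t-1,t\}$, both $|Y_s|\le Cs$ and \eqref{eq:cm} at time $s$ hold. Only a negligible event is excluded.

Call a history \emph{near at $s$} if $|Z_s|\le s+1$. Such a history has no detour at $s$, and \eqref{eq:finv} gives $|\tilde Z_s|\le2s+2$. Every history is near at $s$, loud at $s$, or in $\mathcal L_s$. For a set $E$ of histories, define its weight by
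\[
w_s(E)=\nu_s^{-1}\,\E_d\big[\one_Ee^{-|y-X_s|^2/2}\mid Y^{s-1}\big]\Big|_{y=Y_s}.
\]
Writing $\Omega$ for the set of all histories, we have $\PP_d(E\mid Y^s)=w_s(E)/w_s(\Omega)$.

Let $\pi_s$ be the $\PP_d$-probability, given $Y^{s-1}$, that there is no detour at $s-1$ and $|\tilde Z_{s-1}|\le3s$. These histories send a bounded input when $|Z_s|\le1$. By \eqref{eq:K},
\[
w_s(\Omega)\ge\pi_se^{-Cs(r_s+s)}.
\]
If $s$ is enabled, then \eqref{eq:K}, the detour probability and $\lambda_s^6\le r_s$ give
\begin{equation}\label{eq:wL}
w_s(\mathcal L_s)=\pi_s\exp\big(-\lambda_s^3\chi_s+O(sr_s)\big).
\end{equation}
At such a stage $\lambda_s^3\chi_s\ge r_s\lambda_s^2/2$. At other stages $\mathcal L_s$ is empty. In both cases,
\begin{equation}\label{eq:Lsmall}
\PP_d(\mathcal L_s\mid Y^s)\le\exp(-\lambda_s^8/4).
\end{equation}
Together with \eqref{eq:cm}, this shows that the posterior at time $s$ concentrates on near histories. In particular $\pi_{t-1}\ge1/2$. Since $|Z_t|\le\lambda_t^3+1$ on $\mathcal L_t$, we also get
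\begin{equation}\label{eq:crude}
|U_t-A_e\hat m_{t-1}|\le t+2 .
\end{equation}

\emph{Step 6: Accepted returns dominate.} Keep the outputs of Step 5, and suppose that stage $t-1$ is enabled. In this step, $r,\lambda,\chi,\eta,u$ without subscripts refer to time $t-1$.

For $s\in\{t-1,t\}$, let $\mathcal N_s$ be the set of histories that are near at both $s-1$ and $s$. A history that is loud at neither of these times lies in $\mathcal N_s\cup\mathcal L_s\cup\mathcal A_s$. By \eqref{eq:K} and \eqref{eq:accept},
\begin{equation}\label{eq:wNA}
w_s(\mathcal N_s)\le e^{Csr_s},\qquad w_s(\mathcal A_s)\le e^{r_s\lambda_s}.
\end{equation}
By \eqref{eq:cm} and \eqref{eq:Lsmall}, these two sets carry at least half of the posterior. Hence $w_{t-1}(\Omega)\le4e^{r\lambda}$, and \eqref{eq:wL} gives
\[
\PP_d(\mathcal L_{t-1}\mid Y^{t-1})\ge\exp(-\lambda^3\chi-2r\lambda).
\]
On $\mathcal L_{t-1}$ we have $\tilde Z_{t-1}=\lambda^3u+O(t)$. Also $A_d^{\mathsf T}\xi_t=\eta+O(t)$ and $r_t\le Cr$. Therefore, for $|z|\le t$,
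\[
\ln K_t(z-A_d\tilde Z_{t-1})=\lambda^3\langle\eta,u\rangle+O(tr).
\]
Using \eqref{eq:sep}, we conclude that
\[
\ln h_t(z)\ge\lambda^3\Delta_{t-1}/2-3r\lambda\ge r\lambda^2/4 .
\]
This exceeds $r_t\lambda_t+\ln\psi_t(z)$, so the minimum in \eqref{eq:accept} is attained by its second argument. Before $Y_t$ is observed, the accepted histories thus give $Z_t$ the density $\nu_te^{r_t\lambda_t}\psi_t(z)\one\{|z|\le t\}$, and they use the block code's conditional input law. It follows that
\[
\E_d[Z_t\mid Y^t,\mathcal A_t]=\delta_t,
\]
where $\delta_t$ is the block code's conditional mean of $\zeta_j$ given its first $j$ outputs and the event $|\zeta_j|\le t$.

By Step 3 and Markov's inequality, $\int_{|z|\le t}\psi_t\ge1/2$ outside a negligible event. In that case $w_t(\mathcal A_t)\ge\exp(r_t\lambda_t-Ct^2)$, and \eqref{eq:wNA} gives $\PP_d(\mathcal N_t\mid Y^t)\le e^{-\lambda_t/2}$. With \eqref{eq:cm} and \eqref{eq:Lsmall}, we obtain, uniformly over these outputs,
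\begin{equation}\label{eq:fine}
U_t-A_e\hat m_{t-1}=\delta_t+o(1).
\end{equation}

\emph{Step 7: The cost.} Negligible events contribute $o(1)$ to $D_t$ by Lemma~\ref{lem:cm}(i). The event that stage $t-1$ is not enabled contributes $o(1)$ by Steps 3 and 4 and \eqref{eq:crude}. So \eqref{eq:fine} and the coupling in Step 3 give $D_t\le\E|\zeta_j-\delta_t|^2+o(1)$, where the expectation refers to an exact run of the block code.

On $\{|\zeta_j|\le t\}$, the estimator $\delta_t$ minimizes the expected squared error among all functions of the outputs. The complementary event contributes $o(1)$ because $|\delta_t|\le t$. Thus $D_t$ is at most the block code's minimum mean square error at stage $j$, plus $o(1)$. Steps 1 and 3 now give $J^*(\Pb)\le\Jt(\Pb)$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:scalar}(i) and Corollary~\ref{cor:rate}}\label{app:scalar}

We first recall why \eqref{eq:team} holds. Suppose $1+\Pb>a^2$, and let
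\begin{equation}\label{eq:lin}
v=\frac{\sigma^2(1+\Pb)}{1+\Pb-a^2},\qquad\alpha=\sqrt{\Pb/v},\qquad\alpha'=\frac{\Pb}{(1+\Pb)\alpha}.
\end{equation}
The linear code $X_t=\alpha Z_t$, $\hat m_t=a\hat m_{t-1}+\alpha'Y_t$ has $\tilde Z_t=Z_t/(1+\Pb)-\alpha'W_t$. Hence $\E_eZ_t^2\to v$, $\E_eX_t^2\to\Pb$ and $\E_e\tilde Z_t^2\to v/(1+\Pb)$.

Conversely, take an admissible team policy with finite average cost $J$. Let $N_t$ be the conditional entropy power of $M_t$ given $Y^t$, which is at most the error at time $t$. The entropy power inequality and the capacity bound \cite{CT} give $(1+\E_eX_t^2)N_t\ge a^2N_{t-1}+\sigma^2$. Take logarithms, average over time, and use $N_t=O(t)$ and Jensen's inequality. The result is $1+\Pb\ge a^2+\sigma^2/J$, which proves \eqref{eq:team}.

Thus $P_{\min}=a^2-1$, and Theorem~\ref{thm:scalar}(i) follows from Theorem~\ref{thm:free}(a).

The corollary follows from \eqref{eq:team} and Theorem~\ref{thm:scalar}, except for sufficiency when $a_d=a$. In that case use the linear code. The decoder effectively observes $\alpha M_t+W_t$ and runs a Kalman filter. Its gain $k_t$ converges to a value $k$ with $|a(1-\alpha k)|<1$. Since
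\[
M_t-U_t=(1-\alpha k_t)\big(a(M_{t-1}-U_{t-1})+V_t\big)-k_tW_t,
\]
the sequence $D_t$ is bounded. \hfill$\blacksquare$

\subsection{Proof of Achievability in Theorem~\ref{thm:scalar}(ii)}\label{app:linear}

\emph{Step 1: The policy.} Take $\omega$ from \eqref{eq:omega} and $v,\alpha,\alpha'$ from \eqref{eq:lin}. Put
\[
b_t=\sigma\sqrt{2t\ln a}+t^{1/3},\qquad b_t'=\min\{b_t,\ b_t/\omega+t^{1/3}\},\qquad\ell_t=\lceil\log_at\rceil .
\]
Use the linear code up to a large time $t_0$. Afterwards, call a history \emph{flagged at $t$} if $|Y_s-X_s|>t$ for some $t-\ell_t\le s<t$. Send $X_t=g_tZ_t$, with the gain $g_t$ chosen as follows. Set $g_t=B_t$ if $|Z_t|>t$, or if the history is flagged and $|Z_t|>b_t'$. In all other cases set
\[
g_t=\begin{cases}\alpha,&|Z_t|\le t^{1/4},\\ t^2,&t^{1/4}<|Z_t|\le b_t,\\ t^2a^{t/2},&b_t<|Z_t|\le t.\end{cases}
\]
Update the reference by $\hat m_t=a\hat m_{t-1}+\hat g_tY_t$, where
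\[
\hat g_t=\begin{cases}\alpha',&|Y_t|\le(\alpha+1)t^{1/4},\\ 0,&(\alpha+1)t^{1/4}<|Y_t|\le t^2,\\ t^{-2},&t^2<|Y_t|\le t^3,\\ t^{-2}a^{-t/2},&t^3<|Y_t|\le B_t,\\ B_t^{-1},&|Y_t|>B_t.\end{cases}
\]

\emph{Step 2: Power.} Suppose $|W_t|\le t$. If $g_t\ne\alpha$, then $\hat g_t=1/g_t$ and $|\tilde Z_t|\le1$. If $g_t=\alpha$, then $|\tilde Z_t|\le Ct^{1/4}$, and the linear recursion $\tilde Z_t=Z_t/(1+\Pb)-\alpha'W_t$ holds whenever $|W_t|\le t^{1/4}$. For arbitrary $W_t$ we have $|\tilde Z_t|\le CB_t(|Z_t|+|W_t|)$. The event $|W_t|>t$ is negligible and independent of $Z_t$. So, in $L^p(\PP_e)$ for each $p\ge1$,
\[
\|\tilde Z_t\|_p\le\Big(\frac1{1+\Pb}+o(1)\Big)\|Z_t\|_p+C_p .
\]
As $a<1+\Pb$, every moment of $Z_t$ and $\tilde Z_t$ is bounded in $t$. Thus $\PP_e(|Z_t|>t^{1/4})$ decays faster than any power of $t$. The linear recursion therefore holds up to $o(1)$ in $L^2$, and $\E_eZ_t^2\to v$.

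The gain $\alpha$ contributes $\Pb+o(1)$ to $\E_eX_t^2$, and the gain $t^2$ contributes $o(1)$. Outside a negligible event $|Z_t-V_t|\le Ct^{1/4}$, so
\[
\PP_e(|Z_t|>b_t)\le Ca^{-t}\exp(-ct^{5/6}).
\]
Hence the gain $t^2a^{t/2}$ contributes $o(1)$. The gain $B_t$ is used only on a negligible event and also contributes $o(1)$. The policy is admissible.

\emph{Step 3: The posterior.} Outside a negligible event, $|Y_t|\le B_t/4$, $|\hat m_{t-1}|\le ta^t$, and \eqref{eq:cm} holds. Every history with $|Z_t|>t$ is loud at $t$, so in this case
\begin{equation}\label{eq:crude2}
|U_t-a\hat m_{t-1}|\le t+1 .
\end{equation}
Write $\ell=\ell_t$. Suppose in addition that
\begin{equation}\label{eq:good}
|\hat m_{t-1}|\ge a^{t/2},\qquad|Y_s|\le(\alpha+1)s^{1/4}\quad\text{for }t-\ell-1\le s\le t .
\end{equation}
The probability that \eqref{eq:good} fails decays faster than any power of $t$. This follows from Step 2 and the fact that $M_{t-1}$ is Gaussian with standard deviation at least $ca^t$. We take $\xi_t>0$, the other sign being symmetric. Then $ca^{t/2}\le\xi_t\le Cta^t$.

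By \eqref{eq:cm}, we may disregard histories that use the gain $B_s$ at some time $s$ in the window of \eqref{eq:good}. The remaining histories have $|Z_s|\le t$ throughout that window. Condition on the history up to time $t-\ell-1$. The posterior density of $(Z_{t-\ell},\dots,Z_t)$ is then proportional to $e^\Psi$, where
\[
\Psi=\sum_{s=t-\ell}^t\Big(\ln K_s(Z_s-a_d\tilde Z_{s-1})-\tfrac12(Y_s-X_s)^2\Big).
\]
By \eqref{eq:good}, $\tilde Z_s=Z_s+O(t^{1/4})$ and $\xi_s=a^{s-t}\xi_t+O(t^{1/4})$ in the window. Also $a^{-\ell}t\le1$, and $\xi_t$ dominates every power of $t$. On the remaining histories, therefore,
\begin{equation}\label{eq:Psi}
\Psi=-\xi_t\Big(Z_t+(1-\theta)\sum_{j=1}^\ell a^{-j}Z_{t-j}+O(t^{1/4})\Big)-\tfrac12\sum_{s=t-\ell}^t(Y_s-X_s)^2 .
\end{equation}

Consider the unit cube $-b_s'\le Z_s\le-b_s'+1$, $t-\ell\le s\le t$. On it the gain at time $s$ is $s^2$, whether or not the history is flagged. So \eqref{eq:Psi} gives
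\[
\Psi\ge\xi_t\big(\omega b_t'-O(t^{1/4})\big)\quad\text{on the cube.}
\]
A remaining history with $|Z_t|>b_t'$ is unflagged at $t$, and it falls into one of two cases.
\begin{itemize}
\item If $|Z_t|>b_t$, then $(Y_t-X_t)^2\ge t^4a^t$. The first term of \eqref{eq:Psi} is $O(t^2a^t)$, so $\Psi\le0$.
\item If $b_t'<|Z_t|\le b_t$, then $b_t'=b_t/\omega+t^{1/3}$, and so $\omega b_t'\ge b_t+t^{1/3}$. Being unflagged forces $|X_s|\le2t$, and hence $|Z_s|\le t^{1/4}$, for $t-\ell\le s<t$. Thus $\Psi\le\xi_t(b_t+O(t^{1/4}))$.
\end{itemize}
In both cases $\Psi$ lies at least $\xi_t$ below its minimum on the cube. These histories therefore have conditional probability at most $(2t)^{\ell+1}e^{-\xi_t}$, uniformly in the conditioning. Since $\xi_t\ge ca^{t/2}$, we obtain
\[
|U_t-a\hat m_{t-1}|\le b_t'+1 .
\]

\emph{Step 4: The cost.} The excluded outputs contribute $o(1)$ to $D_t$, by Lemma~\ref{lem:cm}(i), \eqref{eq:crude2} and the moment bounds of Step 2. Hence
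\[
D_t\le\big(b_t'+1+\|Z_t\|_2\big)^2+o(1)=\Big(\frac{2\sigma^2\ln a}{\omega^2}+o(1)\Big)t=(2\kappa+o(1))\,t .
\]
\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:affine}}\label{app:affine}

The decoder can subtract $l_t(Y^{t-1})$, so it observes fixed linear functions of $\mathbf M=(M_0,\dots,M_t)$ in independent Gaussian noise. Under $\PP_d$, let $\Theta$ be the prior precision matrix of $\mathbf M$, and let $\Upsilon$ be its posterior covariance, which is deterministic. Then
\[
\mathbf M-\E_d[\mathbf M\mid Y^t]=\Upsilon\Theta(\mathbf M-\E_d\mathbf M)+(\text{a linear function of }W^t).
\]
Under $\PP_e$, the vector $\mathbf M$ equals $M_0\mathbf a$ plus a term independent of $M_0$, where $\mathbf a=(1,a,\dots,a^t)$. Therefore
\[
D_t\ge\Gamma_e\operatorname{Cov}_d\big(M_t,\ \mathbf a^{\mathsf T}\Theta\mathbf M\mid Y^t\big)^2 .
\]
The Markov structure gives
\[
\mathbf a^{\mathsf T}\Theta\mathbf M=\frac{M_0}{\Gamma_d}+\frac{a-a_d}{\sigma_d^2}\sum_{s=1}^ta^{s-1}(M_s-a_dM_{s-1})=:\frac{(a-a_d)a^{t-1}}{\sigma_d^2}\,S_t ,
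\]
and these variables satisfy $S_t-M_t=S_{t-1}/a-a_dM_{t-1}$.

Let $x_t$ and $y_t$ be the variances of $S_t$ and $M_t$ under $\PP_d$ given $Y^t$, and let $z_t$ be their covariance. We have shown that $D_t\ge ca^{2t}z_t^2$. Observing $Y_t$ cannot increase a Gaussian conditional variance, so
\[
x_t-2z_t+y_t\le a^{-2}x_{t-1}-2(a_d/a)z_{t-1}+a_d^2y_{t-1}.
\]
Summing and using $|a_d|\le1$ yields
\[
(1-a^{-2})\sum_{t=1}^Nx_t\le C+4\sum_{t=1}^N|z_t| .
\]
Conditioning further on $M_0^{t-1}$ gives $x_t\ge(\sigma_d^{-2}+h_{t,t}^2)^{-1}$. Also $h_{t,t}^2\sigma^2\le\E_eX_t^2$. By admissibility and Jensen's inequality, $\liminf_NN^{-1}\sum_{t\le N}x_t>0$. Hence $\limsup_t|z_t|>0$, which proves the theorem. \hfill$\blacksquare$

\end{document}
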